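# High-Dimensional Bootstrap and Asymptotic Expansion for Coordinates of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a second-order expansion of the wild bootstrap coverage probability for the $k$th largest coordinate of a normalized sum of $n$ independent vectors in $\mathbb R^d$, with constants independent of $k$. Song and Feng obtained this expansion for fixed $k$, with remainder $C_k\log^{12}(dn)/n$. Under their distributional assumptions we obtain the remainder $\{k\log(ek)\}^3\log^9(dn)/n$. Under an additional domination condition, which allows bounded spectra as well as strong nonnegative correlations, the remainder is $k/n$ up to logarithms. A Gaussian example shows that this order is optimal. When all correlations exceed a positive constant, the factor $k$ disappears, so the median coordinate is covered even for $d\gg n$. The same bounds hold for the coverage error of the double wild bootstrap.

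## 1 Introduction

Bootstrap calibration of the largest coordinate of a sample mean is a standard method of simultaneous inference. Chernozhukov, Chetverikov and Kato (2013) justified it in dimensions far above the sample size. First-order approximations now reach the rate $n^{-1/2}$ up to logarithms; see Chernozhukov, Chetverikov and Koike (2023) and, for Gaussian approximation under unrestricted covariance, Chernozhukov et al. (2026).

Koike (2026) used Stein kernels to expand the bootstrap coverage probability of the maximum, with remainder $n^{-1}$ up to logarithms. Das (2026) treated maxima of self-normalized sums. Jirak and Peer (2027) obtained expansions of every order for maxima of weakly dependent coordinates.

Less is known for the $k$th largest coordinate. Kozbur (2021) proved Gaussian anti-concentration inequalities, and Ding et al. (2026) bounded the bootstrap coverage error by a multiple of $k^2\{\log^5(dn)/n\}^{1/4}$. The closest work is Song and Feng (2026). They extended Koike's expansion to fixed $k$, with remainder $C_k\log^{12}(dn)/n$ and an unspecified constant $C_k$. Their theorem does not cover intermediate or central ranks.

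This paper determines how the remainder depends on the rank. Theorem 2.1(i) contains the expansion of Song and Feng, lowers their logarithmic power from 12 to 9, and lets $k$ grow almost like $n^{1/3}$. Theorem 2.1(ii) adds a domination condition and gives the remainder $\kappa/n$ up to logarithms. Here $\kappa\le k$ is an effective rank that stays bounded under pervasive positive correlation. Theorem 3.1 computes the remainder in a Gaussian model and shows that the order $k/n$ is attained.

The difficulty is that entrywise bounds lose a factor $\sqrt k$ for each derivative of a Gaussian order-statistic probability. We use a saddlepoint argument in two complex variables to write these derivatives as mixtures of products of diagonal tensors. In each product, two factors can be controlled by a variance instead of an $\ell_1$ norm.

Several ingredients are borrowed. The iterated Stein identity and the quadratic transformation of the summands are due to Koike (2026). The reduction to independent Gaussian coordinates, the density lower bound and the bracketing of the prepivoted level follow Song and Feng (2026). The chaining argument is that of Rudelson and Vershynin (2008).

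Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. Proofs are in Appendices A and B.

**Notation.** We write $x_{[k]}$ for the $k$th largest coordinate of $x$, $\mathbf 1$ for the all-ones vector and $e_j$ for the coordinate vectors. For vectors, $|v|\le u$ is meant coordinatewise. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ and the pairing $\langle\cdot,\cdot\rangle$ of tensors are entrywise. The functions $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to $N(0,1)$, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Finally, $L_n=\log(end)$ and $\bar k=\min(k,d-k+1)$.

## 2 Main Results

### 2.1 Asymptotic expansion of coverage probability

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent and centered, with average $\bar X$. Let $w_1,\dots,w_n$ be i.i.d. and independent of the data. Put
$$S_n=n^{-1/2}\sum_iX_i,\qquad S_n^*=n^{-1/2}\sum_iw_i(X_i-\bar X),\qquad \Sigma=\operatorname{Var}(S_n),\qquad Z\sim N(0,\Sigma).$$
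Set $T_{n,[k]}=(S_n)_{[k]}$ and $T^*_{n,[k]}=(S_n^*)_{[k]}$. Let $\hat F_{n,k}$ be the distribution function of $T^*_{n,[k]}$ given the data, and let $\hat c_{p,k}=\inf\{t:\hat F_{n,k}(t)\ge p\}$.

Let $G_k$ and $f_k$ be the distribution function and density of $Z_{[k]}$, and let $c_\alpha=G_k^{-1}(1-\alpha)$. Define
$$\mathsf J_r(t)=\int_{z_{[k]}\le t}\nabla^r\phi_\Sigma(z)\,dz,\qquad \Psi_\alpha=\mathsf J_2(c_\alpha),\qquad \mathsf M_3=\frac1n\sum_i\mathbb EX_i^{\otimes3}.$$
The two correction terms are those of Koike and of Song and Feng:
$$Q_{n,k}(t)=-\frac{\langle\mathsf M_3,\mathsf J_3(t)\rangle}{6\sqrt n},\qquad \bar R_{n,k}(\alpha)=\frac{\langle\mathsf M_3\otimes\mathbf 1,\Psi_\alpha^{\otimes2}\rangle}{2\sqrt n\,f_k(c_\alpha)}.$$

**Assumption 2.1.** Each $X_i$ has a symmetric Stein kernel $\mathbf T_i=\mathbf T_i(X_i)$. That is,
$$\mathbb E\{X_i\cdot\nabla\varphi(X_i)\}=\mathbb E\langle\mathbf T_i,\nabla^2\varphi(X_i)\rangle$$
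for all smooth $\varphi$ with polynomially bounded derivatives. Moreover, $\lambda_{\min}(\Sigma)\ge\sigma_*^2>0$, $\|X_{ij}\|_{\psi_1}\le b$ and $\|\mathbf T_{i,jl}-\mathbb E\mathbf T_{i,jl}\|_{\psi_1}\le b^2$ for all $i,j,l$.

**Assumption 2.2.** The multipliers have mean 0, variance 1 and third moment $\gamma$. They are either standard normal, or have a Stein kernel $\tau^w$ with $|w_1|\le b_w$ and $|\tau^w(w_1)|\le b_w^2$.

Both assumptions follow from those of Song and Feng by symmetrizing their kernel. The next one is needed only for the optimal dependence on $k$.

**Assumption 2.3.** There are matrices $\Gamma_i=\Gamma_i(X_i)$ with $-\Gamma_i\preceq\mathbf T_i\preceq\Gamma_i$ and $\|\Gamma_{i,jj}\|_{\psi_1}\le K$, such that $\Gamma=n^{-1}\sum_i\mathbb E\Gamma_i$ satisfies
$$v^\top\Gamma v\le K\,u^\top\Sigma u\qquad\text{whenever }|v|\le u.$$

**Remark 2.1.** Suppose the kernels are positive semidefinite, as for linear images of vectors with independent components. Then we may take $\Gamma_i=\mathbf T_i$, so that $\Gamma=\Sigma$. In this case Assumption 2.3 holds whenever $\Sigma=\Sigma_1+\Sigma_2$, with $\Sigma_1$ entrywise nonnegative and $\|\Sigma_2\|_{\rm op}\le K_0$. Indeed,
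$$v^\top\Sigma v\le u^\top\Sigma_1u+K_0\|u\|_2^2\le(1+2K_0/\sigma_*^2)\,u^\top\Sigma u.$$
Both bounded spectra and arbitrary nonnegative correlations are therefore allowed.

With $\bar\sigma^2=\max_j\Sigma_{jj}$, define the effective rank
$$\kappa=\min(\bar k,\kappa_\Sigma),\qquad \kappa_\Sigma=\max_{u\ge0,\,u\ne0}\frac{\bar\sigma^2\|u\|_1^2}{u^\top\Sigma u}\ge1.$$

**Theorem 2.1.** Let Assumptions 2.1 and 2.2 hold, let $1\le k\le d$, and fix $\epsilon\in(0,1/4)$. Define $r_{n,k}$ by either formula:

(i) $r_{n,k}=\{\bar k\log(e\bar k)\}^3L_n^9/n$;

(ii) $r_{n,k}=\kappa L_n^{19}/n$, provided Assumption 2.3 holds.

If $r_{n,k}\le c$, then
$$\sup_{\epsilon<\alpha<1-\epsilon}\Big|\mathbb P(T_{n,[k]}\ge\hat c_{1-\alpha,k})-\big[\alpha-(1-\gamma)Q_{n,k}(c_\alpha)-\bar R_{n,k}(\alpha)\big]\Big|\le Cr_{n,k}.$$
The rejection inequality may also be taken strict. Over the same levels, $|Q_{n,k}(c_\alpha)|+|\bar R_{n,k}(\alpha)|\le Cr_{n,k}^{1/2}$. The constants $c,C>0$ depend only on $b,\sigma_*,b_w,\epsilon$ and, in (ii), on $K$.

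If $\Sigma_{jl}\ge a\bar\sigma^2>0$ for all $j,l$, then $\kappa\le1/a$. Part (ii) then gives a remainder of order $L_n^{19}/n$ for every rank.

**Corollary 2.1 (Third-moment matching).** Let Assumptions 2.1–2.3 hold with $\gamma=1$. Suppose that $\Sigma$ has equal diagonal entries and $\lambda_{\max}(\Sigma)\le K$. Then
$$\sup_{\epsilon<\alpha<1-\epsilon}\big|\mathbb P(T_{n,[k]}\ge\hat c_{1-\alpha,k})-\alpha\big|\le C\bar k\Big(\frac{L_n^{19}}n+\frac{L_n^5}{\sqrt{dn}}\Big).$$

The next corollary admits common factors with loadings of either sign, for which Assumption 2.3 can fail.

**Corollary 2.2 (Factor models).** Let $X_i=Y_i+\mathbf B\Theta_i$, where $\Theta_i\in\mathbb R^{d_0}$, $\|\mathbf B\|_\infty\le K$ and $\operatorname{Cov}(Y_i,\Theta_i)=0$. Suppose that the stacked vectors $(Y_i,\Theta_i)$ are independent, centered and satisfy Assumptions 2.1 and 2.3. Under Assumption 2.2, the conclusion of Theorem 2.1 holds whenever $r_{n,k}=\bar kL_n^{19}/n\le c$. The constants also depend on $d_0$.

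### 2.2 Double wild bootstrap

Put $X_i^*=w_i(X_i-\bar X)$ and $S_n^{**}=n^{-1/2}\sum_iw_i'(X_i^*-\bar X^*)$, where $(w_i')$ is a second, independent multiplier sequence. Let $\hat F^*_{n,k}$ be the distribution function of $(S_n^{**})_{[k]}$ given the data and $(w_i)$. With $\mathbb P^*$ denoting probability given the data, the prepivoted level of Beran (1987) is
$$\hat\beta_{\alpha,k}=\inf\big\{u:\mathbb P^*\big(\hat F^*_{n,k}(T^*_{n,[k]})\le u\big)\ge1-\alpha\big\}.$$

**Theorem 2.2.** In either setting of Theorem 2.1, suppose that both multiplier sequences satisfy the bounded alternative of Assumption 2.2 with $\gamma=1$. Then
$$\sup_{2\epsilon<\alpha<1-2\epsilon}\big|\mathbb P(T_{n,[k]}\ge\hat c_{\hat\beta_{\alpha,k},k})-\alpha\big|\le Cr_{n,k}.$$

## 3 Examples

For Gaussian data both correction terms vanish, so the coverage error equals the remainder in Theorem 2.1.

**Theorem 3.1.** Let $X_i\sim N(0,I_d)$ with $d=n^6$, and let Assumption 2.2 hold for a fixed multiplier law. Suppose that $k\to\infty$ and $k\log^2n=o(n)$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. Then $\mathbb Ew_1^4>1$ and
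$$\mathbb P(T_{n,[k]}\ge\hat c_{1-\alpha,k})-\alpha\sim-\frac{z\phi(z)}2\,(\mathbb Ew_1^4-1)\,\frac{k\log^2(d/k)}n.$$

Here Assumption 2.3 holds and $\kappa=k$. Thus Theorem 2.1(ii) is optimal up to logarithms for every admissible multiplier law.

The second example is the simulation model of Song and Feng. It has a Gaussian copula and centered gamma marginals, and is optionally symmetrized by subtracting an independent copy. The copula matrix $\mathbf R$ has off-diagonal entries $\rho_0$ (Design I) or $\rho_0^{|j-l|}$ (Design II), with $\rho_0\in\{0.2,0.8\}$.

**Proposition 3.1.** Both designs satisfy Assumptions 2.1 and 2.3 uniformly in $d$. In Design I, $\kappa_\Sigma$ is bounded.

## 4 Conclusion

Under Assumption 2.3, the second-order coverage expansion holds with a remainder that is linear in the effective rank, and this order is optimal up to logarithms. We do not know whether linear dependence holds under Assumption 2.1 alone, where our bound is cubic. The logarithmic powers have not been optimized, and for $k=1$ the power in Koike (2026) is smaller.

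## Appendix A. Proofs of the main results

### A.1 Tensor classes

Rescale the data so that $\Sigma\succeq2I$. Write $L=L_n$, $G=G_k$, $f=f_k$, $\partial=\mathbf 1\cdot\nabla$ and $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and define $|v|_\Gamma$ likewise. Quadratic test functions give $\mathbb E\mathbf T_i=\mathbb EX_i^{\otimes2}$, so $\Sigma\preceq\Gamma$.

Let $\mathbb B$ be the unit $\ell_1$ ball. We treat both cases of Theorem 2.1 at once, with these choices:

(i) $\lambda=\{\bar kL\log(e\bar k)\}^{1/2}$, $\ \rho=\lambda\sqrt L$, $\ \mathcal V=\lambda\mathbb B$;

(ii) $\lambda=\sqrt\kappa L^{5/2}$, $\ \rho=L^{5/2}$, $\ \mathcal V=\{v\in\lambda\mathbb B:|v'|_\Gamma\le\rho\text{ whenever }|v'|\le|v|\}$.

Put
$$\beta=L/\sqrt n,\qquad h=\sqrt L\,\lambda\beta,\qquad\delta=\rho^2h.$$
Then $r_{n,k}=L\delta^2$, $h\le\delta\le1$ and $\sqrt L\le\min(\lambda,\rho)$. The set $\mathcal V$ is convex, and it contains $v'$ whenever it contains $v$ and $|v'|\le|v|$. Also $\sqrt L\,\mathbb B\subset C\mathcal V$.

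A *block* of size $a$ and weight $v$ is the tensor $L^{(a-1)/2}\sum_jv_je_j^{\otimes a}$. An *atom* of order $r$ is a tensor product of blocks, placed on the parts of a partition of the $r$ slots. By *hull* we mean closed symmetric convex hull. Define:

- $\mathcal K_r$, the hull of atoms with all weights in $\mathcal V$;
- $\mathcal K_r(u)$, the hull of atoms whose weights satisfy $|v|\le u$;
- $\mathcal P_r$, the hull of products of $r$ vectors from $\lambda\mathbb B$, at least $r/2$ of which lie in $\mathcal V$.

Set $\mathcal K_0=\mathcal P_0=[-1,1]$. For symmetric $B$, put
$$\|B\|_*=\sup_{v,v'\in\mathcal V}|v^\top Bv'|+\lambda\sqrt L\,\|B\|_\infty.$$

**Lemma A.1 (Contractions).** For tensors of order at most six:

(a) $\mathcal K_r\subset C\mathcal P_r$.

(b) Contracting one slot with $\mathbf 1$ maps $\mathcal K_{r+1}$ into $\lambda\mathcal K_r$, and $\mathcal K_{r+1}(u)$ into $(\|u\|_1+\sqrt L)\mathcal K_r(u)$.

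(c) Contracting two slots with $B$ maps $\mathcal K_{r+2}$ into $C\|B\|_*\mathcal P_r$. Moreover, $|\langle\mathsf T,B\otimes B'\rangle|\le\|B\|_*\|B'\|_*$ for $\mathsf T\in\mathcal K_4$.

*Proof.* A tensor of order $a\ge2$ with $\ell_1$ norm at most $\lambda L^{(a-1)/2}$ lies in the hull of products of one vector $\lambda e_j$ and $a-1$ vectors $\sqrt Le_l$. This proves (a).

Contraction with $\mathbf 1$ turns a singleton $v$ into a scalar of modulus at most $\|v\|_1$. It turns a larger block into $\sqrt L$ times a block. This proves (b).

For (c), let $\|B\|_*=1$. There are four cases.

- Two singletons give a scalar of modulus at most 1.
- A singleton $v$ and a larger block of weight $v'$ give a block of weight $(\sqrt L\,v'_j(Bv)_j)_j\in\mathcal V$.
- Two slots of one block give a scalar of modulus at most 1, or a block of weight $(Lv_jB_{jj})_j\in\mathcal V$.
- Blocks of sizes $a,a'\ge2$ merge into a tensor of order $a''=a+a'-2\ge2$. Its $\ell_1$ norm is at most $\lambda^2L^{a''/2}\|B\|_\infty\le\lambda L^{(a''-1)/2}$.

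The argument for (a) now gives the first claim. When $r=2$, the result lies in $\mathcal K_2$ or has $\ell_1$ norm at most $\lambda\sqrt L$. This gives the second claim. ∎

### A.2 Gaussian derivatives

Let $F(x)=\mathbb P\{(x+Z)_{[k]}\le0\}$. Then $G(t)=F(-t\mathbf 1)$, $f(t)=-\partial F(-t\mathbf 1)$ and $\mathsf J_r(t)=(-1)^r\nabla^rF(-t\mathbf 1)$.

**Lemma A.2.** Put $\ell(x)=\sqrt L+|\partial F(x)|$. For every $x$:

(a) $\nabla^rF(x)\in C\mathcal K_r$ for $1\le r\le6$. In particular, $\ell(x)\le C\lambda$.

(b) $\nabla^r\partial F(x)\in C\ell(x)\mathcal K_r$ for $1\le r\le5$.

(c) For $r=2,3$, $\nabla^rF(x)$ lies in $C\ell(x)$ times the hull of products of one vector from $\mathbb B$ and $r-1$ vectors from $\mathcal V$, taken in any order.

*Proof.* Call a tensor of order $r$ *negligible* if its $\ell_1$ norm is $O(L^{r/2})$, and write $\equiv$ for equality up to such tensors. We construct random $p\in[0,1]$, $0\le u\in C\mathcal V$ and $\mathsf T_r\in C\mathcal K_r(u)$ with
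$$\nabla^rF(x)\equiv\mathbb E(p\mathsf T_r)\quad(1\le r\le6),\qquad \mathbb E(p\|u\|_1)\le C\{\sqrt L+|\partial F(x)|\}.\tag{A.1}$$

This suffices. A negligible tensor lies in $C$ times the hull of products of vectors $\sqrt Le_j$. So (a) is immediate, and (b) follows from Lemma A.1(b). For (c), expand the largest block of each atom in coordinate vectors, which extracts a factor of at most $\|u\|_1$. The other blocks are singletons because $r\le3$.

Property (A.1) is preserved by averaging functions that are nonincreasing along $\mathbf 1$. We may therefore condition on independent components of $Z$. We choose a large absolute constant $C_0$, and afterwards a small $c_0$ and a large $m_0$.

*Step 1: remote coordinates.* Let $\eta=0$ in case (i) and $\eta=c_0L^{-2}$ in case (ii). Write $Z=Z''+\eta Z'+Y$ with independent Gaussian terms, where $Z'\sim N(0,\Sigma)$ and $Y\sim N(0,I)$. Condition on $Z''$ and absorb it into $x$. It remains to treat $\mathbb EF_0(x+\eta Z')$, where
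$$F_0(x)=\mathbb P\Big(\sum_j1\{x_j+Y_j>0\}\le k-1\Big).$$

Each partial derivative is the expectation of an indicator times a Hermite polynomial in $Y$. For $|x_j|>10\sqrt L$, replace the $j$th exceedance indicator by a constant, its more likely value. This alters an event of probability at most $e^{-24L}$. By Cauchy–Schwarz, the derivative tensors change by $O(1)$ in $\ell_1$ norm.

Deleting these coordinates and adjusting $k$ either makes the function constant or does not increase $\bar k$. Hence we may assume $\|x\|_\infty\le10\sqrt L$.

*Step 2: one Gaussian direction.* Put
$$\varpi^0_j=\phi(x_j),\qquad \zeta=\varpi^0\cdot Z'/|\varpi^0|_\Sigma,\qquad y=\eta\Sigma\varpi^0/|\varpi^0|_\Sigma.$$
Then $\|y\|_\infty\le\eta\bar\sigma$ and $\eta Z'=\zeta y+\eta Z^\perp$, where $\zeta\sim N(0,1)$ is independent of $Z^\perp$. The entries of $\nabla^rF_0$ are bounded. So the events $\|Z^\perp\|_\infty>10\bar\sigma\sqrt L$ and $|\zeta|>4C_0\sqrt L$ contribute negligibly, and we discard them.

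Condition on $Z^\perp$ and rename $x+\eta Z^\perp$ as $x$. We must treat $F_1(x)=\mathbb EF_0(x+\zeta y)$, with $y$ held fixed in differentiation. Put
$$\varpi_j=\phi(x_j)=\varpi_j^0\{1+O(\eta L)\},\qquad\nu=y\cdot\varpi.$$
In case (ii), Assumption 2.3 gives
$$|y\cdot v|\le\eta|v|_\Gamma\le\sqrt K\,\eta|\varpi^0|_\Sigma=\sqrt K\,y\cdot\varpi^0\qquad(|v|\le\varpi^0).$$
Thus $\nu\ge\eta|\varpi^0|_\Sigma/2$, and
$$|y\cdot v|\le\eta|v|_\Gamma\le C\nu\quad(|v|\le\varpi),\qquad\eta\|\varpi\|_1\le C\sqrt{\kappa_\Sigma}\,\nu.\tag{A.2}$$
In case (i), $y=0$ and $\nu=0$.

*Step 3: negligible configurations.* Let $N=\sum_j1\{x_j+\zeta y_j+Y_j>0\}$, and put
$$\mu=\sum_j\Phi(x_j),\qquad m=\sum_j\Phi(x_j)\bar\Phi(x_j),\qquad\sigma^2=m+\nu^2,\qquad z=\frac{k-\mu}\sigma.$$
By Mills' inequality and (A.2),
$$m/2\le\operatorname{Var}(N\mid\zeta)\le2m,\qquad \mathbb E(N\mid\zeta)=\mu+\zeta\nu\{1+O(\eta L)\},$$
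$$\sum_j|\Phi^{(a)}(x_j+\zeta y_j)|\le CL^{a/2}m\qquad(1\le a\le6).\tag{A.3}$$

Differentiate $F_0$ exactly $a_j\ge1$ times in each coordinate $j\in J$. The result is $\prod_{j\in J}\Phi^{(a_j)}$ times the expected $|J|$th difference of $1\{\cdot\le k-1\}$, evaluated at the count outside $J$. Therefore
$$\|\nabla^rF_0(x+\zeta y)\|_1\le CL^{r/2}(1+m)^6\,\mathbb P(|N-k|\le6\mid\zeta).\tag{A.4}$$

This is negligible if $m\le m_0$. It is also negligible if $m\ge8\bar k$. Indeed, a count with variance $m'$ has its mean in $[m',d-m']$, so Bernstein's inequality bounds the probability by $Ce^{-cm}$.

Otherwise put $R=C_0\sqrt{\log m}$. For large $C_0$, each factor $e^{-cR^2}$ below absorbs the accompanying powers of $m$ and $R$. Suppose $|z|>R$. For $|\zeta|\le R/4$, the conditional mean of $N$ is at distance at least $R\sigma/2$ from $k$. Bernstein's inequality then bounds the probability in (A.4) by $2e^{-R^2/100}$. Since $\mathbb P(|\zeta|>R/4)\le2e^{-R^2/32}$, the tensor $\nabla^rF_1(x)$ is again negligible.

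In all these cases take $p=0$ and $u=0$. From now on, $m_0<m<8\bar k$ and $|z|\le R$.

*Step 4: high frequencies.* Let
$$\chi(s,\zeta)=\prod_j\{1+\Phi(x_j+\zeta y_j)(e^s-1)\}.$$
The value $F_0(x+\zeta y)$ is the coefficient of $t^{k-1}$ in $\mathbb E(t^N\mid\zeta)/(1-t)$. After differentiation in $x$, this quotient is a polynomial in $t$. Cauchy's formula and (A.4) give
$$\nabla^rF_1(x)\equiv\frac1{2\pi i}\int_{-i\pi}^{i\pi}\int_{-2R}^{2R}\frac{e^{-sk}}{e^{-s}-1}\,\nabla_x^r\chi(s,\zeta)\,\phi(\zeta)\,d\zeta\,ds.\tag{A.5}$$
For $s=i\omega$, each factor of $\chi$ has modulus at most $\exp(-\omega^2\Phi\bar\Phi/5)$. By (A.3), the range $\omega^2m\ge R^2/2$ is therefore negligible.

For complex $|s|\le2R/\sqrt m$ and $|\zeta|\le4R$, let $\psi_j$ be the logarithm of the $j$th factor of $\chi$. Its derivatives in $x_j$ satisfy
$$\psi_j'=s\varpi_j\{1+O(|s|+\eta L)\},\qquad|\psi_j^{(a)}|\le C|s|L^{(a-1)/2}\varpi_j.\tag{A.6}$$
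We have $\nabla_x^r\chi=\chi\mathsf B_r$, where $\mathsf B_r$ is the sum, over partitions of the slots, of products of the tensors $\sum_j\psi_j^{(a)}e_j^{\otimes a}$. In particular, $\|\mathsf B_r\|_1\le C|s|L^{r/2}m^6$. Applying (A.2) to real and imaginary parts gives
$$\frac d{d\zeta}\log\chi=s\nu\{1+O(|s|+\eta L)\}.\tag{A.7}$$

Consider $s=i\omega$ with $|\omega|\ge R/\sigma$ and $\omega^2m<R^2/2$. Then $|\omega|\nu\ge R/\sqrt2$. Translate the $\zeta$ segment by $i\operatorname{sgn}(\omega)R/4$. By (A.7), $\log|\chi|$ decreases at rate at least $|\omega|\nu/2$ in this direction. On the new segment,
$$|\chi\phi|\le\exp\{R^2/32-R^2/(8\sqrt2)\}\le e^{-R^2/20}.$$
On the connecting segments, $|\chi\phi|\le e^{-R^2}$. So only $|\omega|\le R/\sigma$ remains.

*Step 5: the saddlepoint.* Put $e_*=R^3/\sqrt m+R^2\eta L$. The choice of $m_0$ and $c_0$ makes $e_*$ as small as we wish. We have $\log\chi(s,0)=s\mu+s^2m/2+O(|s|^3m)$. Together with (A.7), this gives
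$$e^{-sk}\chi(s,\zeta)\phi(\zeta)=e^{-z\sigma s+\sigma^2s^2/2}\,\phi(\zeta-s\nu)\{1+O(e_*)\}$$
for complex $|s|\le2R/\sigma$ and $|\zeta|\le4R$.

Translate the $\zeta$ segment by $s\nu$. Then, keeping $\zeta'=\zeta-s\nu$ fixed, translate the $s$ segment by $z/\sigma$. On every connecting segment, the last display is $O(e^{-R^2/2})$. Hence, with $\sigma s=z+i\omega$,
$$\nabla^rF_1(x)\equiv-\frac{e^{-z^2/2}}{2\pi}\int_{-R}^R\int_{-2R}^{2R}e^{-\omega^2/2}\phi(\zeta')\{1+O(e_*)\}\frac{\mathsf B_r}{\sigma s}\,d\zeta'\,d\omega.\tag{A.8}$$

Take
$$u=(1+|z|)\varpi/\sigma,\qquad p=e^{-z^2/2}/(1+|z|).$$
By (A.6), every block of $\mathsf B_r$ has a weight of modulus at most $Cu|z+i\omega|/(1+|z|)$. Each product has between one and six blocks. Splitting into real and imaginary parts therefore shows that the real part of (A.8) lies in $Cp\,\mathcal K_r(u)$.

For $r=1$, the first relation in (A.6) gives $-\partial F_1(x)\ge p\|u\|_1/3-C\sqrt L$. This is the second part of (A.1).

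Finally, (A.3) gives $\|u\|_1\le CR\sqrt{Lm}\le C\{\bar kL\log(e\bar k)\}^{1/2}$. In case (ii), (A.2) also gives $\|u\|_1\le CL^{5/2}\sqrt{\kappa_\Sigma}$, and $|v|_\Gamma\le CL^{5/2}$ for $|v|\le u$. Thus $u\in C\mathcal V$ in both cases. ∎

The map $z\mapsto(\Sigma^{1/2}z)_{[k]}$ is $\bar\sigma$-Lipschitz. Gaussian isoperimetry therefore gives $f\ge\phi(\Phi^{-1}(G))/\bar\sigma$, as in Song and Feng (2026). Consequently,
$$\sqrt L+f(t)\le C\sqrt L\,f(t)\qquad\text{when }\epsilon/2\le G(t)\le1-\epsilon/2.\tag{A.9}$$
Fix $\alpha\in(\epsilon,1-\epsilon)$ and put $A_\alpha=\Psi_\alpha/\{2f(c_\alpha)\}$. By Lemma A.2(c),
$$A_\alpha\in C\sqrt L\ \operatorname{hull}\{v\otimes v',\ v'\otimes v:\ v\in\mathcal V,\ v'\in\mathbb B\}.\tag{A.10}$$
Define $\|B\|_\alpha=\|B\|_*+\lambda|\langle A_\alpha,B\rangle|$.

### A.3 Regular arrays

Write $U\prec a$ if $\|U\|_{L^{jL}}\le C_ja$ for every fixed $j\ge2$. This relation is stable under products and under maxima of $(end)^C$ variables. It implies $|U|\le Ca$ with probability at least $1-1/n$.

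Consider independent pairs $(\xi_i,\tau_i)$, where $\xi_i$ is centered and the symmetric matrix $\tau_i$ satisfies the Stein identity for $\xi_i$. Put
$$W=\sum_i\xi_i,\qquad\Delta=\operatorname{Var}(W)-\Sigma,\qquad\mathsf M=\sum_i\mathbb E\xi_i^{\otimes3},\qquad\tilde\xi_i=\xi_i-W/n.$$
Call the array *regular* if $\|\Delta\|_\alpha\le C\delta$ and there are random seminorms $|\cdot|_i$ such that
$$|v\cdot\xi_i|\le|v|_i,\qquad|v^\top\tau_iv'|\le|v|_i|v'|_i,$$
$$M_*:=\max_{i,j}|e_j|_i\prec\beta,\qquad S_*:=\sup_{v\in\mathcal V}\sum_i|v|_i^2\prec\rho^2.\tag{A.11}$$
In case (ii) we also require each $|\cdot|_i^2$ to be a quadratic form.

Suppose tensors $\mathsf Y_i$ satisfy $|\langle\mathsf Y_i,v_1\otimes\dots\otimes v_r\rangle|\le\prod_a|v_a|_i$. Then (A.11) and Cauchy–Schwarz give
$$\sup_{\mathsf T\in\mathcal P_r}\Big(\sum_i\langle\mathsf Y_i,\mathsf T\rangle^2\Big)^{1/2}\prec\rho(\lambda\beta)^{r-1},\qquad\sup_{\mathsf T\in\mathcal P_r}\sum_i|\langle\mathsf Y_i,\mathsf T\rangle|\prec\rho^2(\lambda\beta)^{r-2},\tag{A.12}$$
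for $r\ge1$ and $r\ge3$ respectively.

**Lemma A.3.**

(a) The array $(X_i/\sqrt n,\mathbf T_i/n)$ is regular.

(b) Every regular array satisfies $\|\sum_i\tau_i-\Sigma\|_\alpha+\|\sum_i\xi_i^{\otimes2}-\Sigma\|_\alpha\prec\delta$.

(c) It also satisfies $\|W\|_\infty\prec L^{3/2}$ and $\|W^{\otimes2}/n\|_\alpha\prec\delta^2$. For deterministic $\mathsf T\in C\sqrt L\,\mathcal P_3$, we have $\langle\sum_i\tilde\xi_i^{\otimes3}-\mathsf M,\mathsf T\rangle\prec\delta^2$.

*Proof.* Let $p=jL$, and let $\|\cdot\|_p$ denote the $L^p$ norm. For independent scalars $Y_i$, symmetrization and Khintchine's inequality give
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_p\le2\sqrt p\,\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_p.\tag{A.13}$$
Let $B_i$ be independent symmetric matrices with $|v^\top B_iv'|\le|v|_i|v'|_i$, and put $B=\sum_i(B_i-\mathbb EB_i)$. In case (ii), we claim that
$$\Big\|\sup_{v\in\mathcal V}|v^\top Bv|\Big\|_p\le C_j\lambda L^2\|M_*S_*^{1/2}\|_p.\tag{A.14}$$

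Symmetrize, and condition on everything except the signs. The process is then sub-Gaussian for the metric $2S_*^{1/2}\max_i|v-v'|_i$. Each $v\in\lambda\mathbb B$ is the mean of a random element of $\{0,\pm\lambda e_1,\dots,\pm\lambda e_d\}$. With positive probability, an average of $N_0$ independent copies lies within $C\lambda M_*\sqrt{L/N_0}$ of $v$ in all $n$ seminorms. This follows from a second-moment bound, the bounded differences inequality and a union bound.

The entropy at radius $t\lambda M_*$, for $t\le1$, is thus at most $CL^2/t^2$. By volume comparison it is also at most $d\log(3/t)$. Dudley's inequality, with the integral split at $t=1/d$, proves (A.14).

(a) Here $\Delta=0$. In case (i), take $|v|_i=|v\cdot\xi_i|+\|\tau_i\|_\infty^{1/2}\|v\|_1$. We have $\max_i\|\xi_i\|_\infty\prec\beta$ and $\max_i\|\tau_i\|_\infty\prec L/n$. By (A.13), $\max_j\sum_i\xi_{ij}^2\prec1+L^{5/2}/\sqrt n\le2$. These bounds give (A.11).

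In case (ii), take $|v|_i^2=v^\top B_iv$ with $B_i=(\Gamma_i+X_iX_i^\top)/n$. Then $M_*\prec\beta$, and (A.14) gives
$$\|S_*\|_p\le2\rho^2+C_j\lambda L^2\beta\|S_*\|_p^{1/2}.$$
Since $\lambda L^2\beta\le\rho$, we obtain $S_*\prec\rho^2$.

(b) Take $B_i=\tau_i$ or $B_i=\xi_i^{\otimes2}$. By (A.13), (A.10) and $\sqrt Le_j\in C\mathcal V$,
$$\|B\|_\infty\prec\beta\rho,\qquad\langle A_\alpha,B\rangle\prec L\beta\rho.$$
It remains to bound the supremum over $\mathcal V$. In case (ii), use (A.14) and polarization. In case (i), $\lambda e_j\in\mathcal V$ improves the entrywise bound to $\sqrt L\beta\rho/\lambda$, and the supremum is at most $\lambda^2\|B\|_\infty$.

(c) The bound on $W$ follows from (A.13). It gives $\|W^{\otimes2}/n\|_\alpha\prec\lambda^2L^{7/2}/n\le\delta^2$. By (A.12) and (A.13), $\langle\sum_i\xi_i^{\otimes3}-\mathsf M,\mathsf T\rangle\prec\rho h^2$.

Now replace $\xi_i$ by $\tilde\xi_i$ one slot at a time. In each difference, one slot is paired with $W/n$. Of the other two, one carries a vector from $\mathcal V$ and the other a vector from $C\lambda\mathcal V$. Since $\sum_i(v\cdot\tilde\xi_i)^2\le\sum_i(v\cdot\xi_i)^2$, each difference is $\prec\lambda^2\rho^2L^2/n\le\delta^2$. ∎

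### A.4 Distribution expansion

**Proposition A.1.** Let the array be regular, let $A\in\{0,A_\alpha\}$, and put $V=\langle A,\sum_i\xi_i^{\otimes2}-\Sigma\rangle$. Define
$$q(t)=\Big[\tfrac12\langle\Delta,\nabla^2F\rangle+\langle A,\Delta\rangle\partial F+\tfrac16\langle\mathsf M,\nabla^3F\rangle+\langle\mathsf M,A\otimes\nabla\partial F\rangle\Big](-t\mathbf 1).$$
Then
$$\sup_t|\mathbb P(W_{[k]}+V\le t)-G(t)-q(t)|\le Cr_{n,k}.$$
Each term of $q$ is $O(\delta)$, and $|q'|\le C\delta(\sqrt L+f)$. For $A=0$, the same holds for any centered Gaussian $W$ with $\|\Delta\|_*\le C\delta$.

*Proof. Step 1: the transformed summands.* Put
$$U_i=\xi_i^\top A\xi_i,\qquad\xi_i'=\xi_i+U_i\mathbf 1,\qquad\theta_i=2\langle A,\tau_i\rangle-U_i,$$
$$J_i=I+2\,\mathbf 1(A\xi_i)^\top,\qquad\tau_i'=J_i\tau_iJ_i^\top.$$
The Stein identity for $x\mapsto\varphi(x+(x^\top Ax)\mathbf 1)$ yields
$$\mathbb E\{\xi_i'\cdot\nabla\varphi(\xi_i')\}=\mathbb E\{\langle\tau_i',\nabla^2\varphi(\xi_i')\rangle+\theta_i\partial\varphi(\xi_i')\}.\tag{A.15}$$

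Let $g_i=\lambda(|A\xi_i|_i+|\langle A,\tau_i\rangle|)$. Then $\lambda|U_i|\le g_i$ and $\lambda|\theta_i|\le2g_i$. By (A.10) and (A.11),
$$\max_ig_i\prec h^2,\qquad\Big(\sum_ig_i^2\Big)^{1/2}\prec\rho h.\tag{A.16}$$
The seminorms $|v|_i'=|v|_i+2g_i\|v\|_1/\lambda$ dominate $\xi_i'$ and $\tau_i'$, and they satisfy (A.11). Moreover,
$$|v^\top(\tau_i'-\tau_i)v'|\le2g_i\lambda^{-1}\big(\|v\|_1|v'|_i'+\|v'\|_1|v|_i'\big).\tag{A.17}$$
Sum this over $i$, for vectors in $\mathcal V$ and for coordinate vectors. Cauchy–Schwarz gives $\|\sum_i(\tau_i'-\tau_i)\|_*\prec\delta$. With Lemma A.3(b), we obtain
$$\Big\|\sum_i\tau_i'-\Sigma\Big\|_*+\lambda\Big|\sum_i\theta_i-\langle A,\Sigma\rangle\Big|\prec\delta.\tag{A.18}$$

*Step 2: interpolation.* For $0\le s<1$, define the random differential operators
$$D_i(s)=s\langle\tau_i',\nabla^2\rangle+\theta_i\partial,\qquad E_i(s)=\xi_i'\cdot\nabla-D_i(s),$$
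$$D(s)=\sum_iD_i(s)-s\langle\Sigma,\nabla^2\rangle-\langle A,\Sigma\rangle\partial.$$
Let $W'=W+V\mathbf 1$ and $H_s(x)=F\{(x-t\mathbf 1)/\sqrt{1-s^2}\}$. For a random operator $P$, write $[P]_s=\mathbb E\{(PH_s)(sW')\}$. The heat equation gives
$$\frac d{ds}[P]_s=\Big[P\Big(D(s)+\sum_iE_i(s)\Big)\Big]_s.$$

By (A.15), $[PE_i(s)]_s=0$ if $P$ depends only on the pairs other than the $i$th. Suppose $P$ is a deterministic operator plus $\sum_iP_i$, where $P_i$ depends only on the $i$th pair. Then
$$\frac d{ds}[P]_s=\Big[PD(s)+\sum_iP_iE_i(s)\Big]_s.$$
Apply this to $1$, to $D(s_1)$, and to $P=\sum_iD_i(s_1)E_i(s_2)$. With $\bar s=1-n^{-8}$, and integration over $0<s_3<s_2<s_1<\bar s$, we get
$$\begin{aligned}[1]_{\bar s}={}&G(t)+\int[D(s_1)]_0+\iint[P]_0+\iint[D(s_1)D(s_2)]_{s_2}\\&+\iiint\Big[PD(s_3)+\sum_iD_i(s_1)E_i(s_2)E_i(s_3)\Big]_{s_3}.\end{aligned}\tag{A.19}$$

*Step 3: remainders.* Give an operator $\sum_r\langle\mathsf Y_r,\nabla^r\rangle$ the size $\sum_r\sup_{\mathsf T\in\mathcal K_r}|\langle\mathsf Y_r,\mathsf T\rangle|$. By Lemma A.1 and (A.18), $D(s)$ has size $\prec\delta$, and $D(s_1)D(s_2)$ has size $\prec\delta^2$.

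Assign degree one to $\xi_i'\cdot\nabla$, and degree two to each of $\langle\tau_i',\nabla^2\rangle$, $\theta_i\partial$ and $U_i\partial$. Take a product of at least two such factors, of total degree $e\ge3$. Its sum over $i$ has size
$$\prec\rho^2h^{e-2}.\tag{A.20}$$
To see this, first contract every $\partial$ by Lemma A.1(b). Each contraction contributes at most $2g_i$. If there is no such factor, use the second bound in (A.12). Otherwise use Cauchy–Schwarz, (A.16) and the first bound in (A.12). The same estimate holds with unprimed factors. By Lemma A.1(b),(c), an additional factor $D(s)$ multiplies it by $\delta$.

Thus the two remainder operators in (A.19) have size $\prec\delta^2$. Their orders are at most four and six. Lemma A.2(a) bounds the integrands by $C\delta^2(1-s_2)^{-2}$ and $C\delta^2(1-s_3)^{-3}$. Both integrals are therefore $O(\delta^2\log n)$.

*Step 4: main terms.* By (A.20), (A.17) and (A.16), $P$ differs by an operator of size $\prec\rho^2h^2$ from
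$$\sum_i\big(s_1\langle\tau_i,\nabla^2\rangle+\theta_i\partial\big)\,\xi_i\cdot\nabla.$$
Also, $\sum_i\langle\tau_i'-\tau_i,\nabla^2\rangle$ differs from $4\sum_i(\tau_iA\xi_i)\cdot\nabla\partial$ by an operator of size at most $4\sum_ig_i^2$. Extending the two main integrals to $\bar s=1$ costs $O(n^{-8})$. Up to $O(\delta^2)$, their sum is then the following operator applied to $F$ at $-t\mathbf 1$:
$$\tfrac12\langle\Delta,\nabla^2\rangle+\langle A,\Delta\rangle\partial+\tfrac13\sum_i\mathbb E\langle\tau_i\otimes\xi_i,\nabla^3\rangle+\sum_i\mathbb E\big(2\tau_iA\xi_i+\tfrac12\theta_i\xi_i\big)\cdot\nabla\partial.$$
Cubic test functions in the Stein identity give
$$2\,\mathbb E\langle\tau_i\otimes\xi_i,\nabla^3\rangle=\mathbb E\langle\xi_i^{\otimes3},\nabla^3\rangle,\qquad\mathbb E\{4\tau_iA\xi_i+2\langle A,\tau_i\rangle\xi_i\}=3\,\mathbb E(U_i\xi_i).$$
So the main terms equal $q(t)+O(\delta^2)$. Each operator in $q$ has size $O(\delta)$, by regularity and (A.20). Lemma A.2(a),(b) gives the stated bounds on $q$ and $q'$.

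*Step 5: removal of smoothing.* We have $[1]_{\bar s}=\mathbb P\{(\bar sW'+\sqrt{1-\bar s^2}Z)_{[k]}\le t\}$, with $Z$ independent of $W'$. By Markov's inequality and Lemma A.3, this vector is within $n^{-2}$ of $W'$ in maximum norm, except with probability $C/n$. Since $G+q$ is $C\lambda$-Lipschitz and $W'_{[k]}=W_{[k]}+V$, the expansion follows.

For Gaussian $W$ and $A=0$, the operator $D(s)=s\langle\Delta,\nabla^2\rangle$ is deterministic. The iteration then stops at $D(s_1)D(s_2)$, and only $\|\Delta\|_*\le C\delta$ is needed. ∎

### A.5 Coverage expansion

For a regular array, put $Q=\frac16\langle\mathsf M,\nabla^3F(-c_\alpha\mathbf 1)\rangle$ and $\bar R=\langle\mathsf M,A_\alpha\otimes\Psi_\alpha\mathbf 1\rangle$.

**Proposition A.2.** Let the multipliers satisfy Assumption 2.2, and let $\hat c$ be the conditional $(1-\alpha)$-quantile of $(\sum_iw_i\tilde\xi_i)_{[k]}$. Then both $\mathbb P(W_{[k]}\ge\hat c)$ and $\mathbb P(W_{[k]}>\hat c)$ equal
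$$\alpha-(1-\gamma)Q-\bar R+O(r_{n,k}).$$

*Proof.* Write $r=r_{n,k}$, $f_\alpha=f(c_\alpha)$ and $c_\pm=G^{-1}(1-\alpha\pm C_1r)$. Let $q$ be any function with $|q'|\le C\delta(\sqrt L+f)$, and let $|a|\le C\delta/\lambda$. Then
$$(G+q)(c_\pm-a)=1-\alpha\pm C_1r-f_\alpha a+q(c_\alpha)+O(\delta^2+C_1r^{3/2}).\tag{A.21}$$
Indeed, Lemma A.2(b) gives $|f'|\le C\lambda(\sqrt L+f)$. Integrating with the help of (A.9),
$$|f(c_\pm)-f_\alpha|\le C\lambda\sqrt L\,C_1r,\qquad|q(c_\pm)-q(c_\alpha)|\le C\delta\sqrt L\,C_1r.$$
Now (A.21) follows by Taylor expansion at $c_\pm$, using $|f'|\le C\lambda^2$, $|q'|\le C\lambda\delta$ and $\delta\sqrt L=r^{1/2}$.

Take $A=A_\alpha$ in the definition of $V$. Work on an event of probability at least $1-C/n$ on which the bounds of (A.11) and Lemma A.3 hold, with $\mathsf T=\nabla^3F(-c_\alpha\mathbf 1)$. The conditional covariance of the bootstrap sum is $\sum_i\xi_i^{\otimes2}-W^{\otimes2}/n$. For bounded multipliers, the pairs $(w_i\tilde\xi_i,\tau^w(w_i)\tilde\xi_i^{\otimes2})$ are therefore conditionally regular, with seminorms $b_w|v\cdot\tilde\xi_i|$. For normal multipliers the sum is conditionally Gaussian.

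In either case, Proposition A.1 with $A=0$ shows that the bootstrap distribution function is $G+\hat q+O(r)$. By Lemma A.3(c),
$$\hat q(c_\alpha)=f_\alpha V+\gamma Q+O(\delta^2).$$
Put $a=V+\gamma Q/f_\alpha$. Lemma A.3(b) gives $|V|\le C\delta/\lambda$. Lemma A.2(c) and (A.9) give $|Q|/f_\alpha\le C\sqrt L\beta\rho^2=C\delta/\lambda$. Choose $C_1$ large and then $c$ small. By (A.21) for $\hat q$,
$$c_--a<\hat c\le c_+-a.$$

Up to $C/n$, both rejection probabilities thus lie between the two numbers $\mathbb P(W_{[k]}+V>c_\pm-\gamma Q/f_\alpha)$. Apply Proposition A.1 with $A=A_\alpha$. At $c_\alpha$ the two terms containing $\Delta$ cancel, so $q(c_\alpha)=Q+\bar R$. By (A.21), both numbers equal $\alpha+\gamma Q-Q-\bar R+O(r)$. ∎

*Proof of Theorem 2.1.* The data array is regular, with $Q=Q_{n,k}(c_\alpha)$ and $\bar R=\bar R_{n,k}(\alpha)$. Apply Propositions A.1 and A.2. All constants are uniform in $\alpha$ and $k$. ∎

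*Proof of Corollary 2.1.* We may assume $\bar kL^{19}/n\le c$, so it suffices to bound $\bar R$. Let $F_0$ and $m$ be as in the proof of Lemma A.2. For $j\ne l$, the inversion formula behind (A.5) gives
$$|\partial_j\partial_lF_0(x)|\le C\phi(x_j)\phi(x_l)\int_{-\pi}^\pi|\omega|e^{-\omega^2m/5}\,d\omega\le\frac{C\phi(x_j)\phi(x_l)}{1+m}.$$
Also $|\partial_j^2F_0(x)|\le|x_j|\phi(x_j)$, and $\phi\le C\sqrt L(\Phi\bar\Phi+1/d)$ on $\mathbb R$. Hence $|\partial_j\partial F_0(x)|\le C\sqrt L\{\phi(x_j)+1/d\}$.

Write $\Sigma_{jj}=\sigma^2$, $p=\bar\Phi(c_\alpha/\sigma)$ and $m_1=dp(1-p)$. Averaging over $x\sim N(-c_\alpha\mathbf 1,\Sigma-I)$ gives $\|\Psi_\alpha\mathbf 1\|_\infty\le CL(m_1+1)/d$.

Entrywise powers of a correlation matrix do not increase its operator norm. The Hermite expansion therefore shows that the count $\sum_j1\{Z_j>c_\alpha\}$ has variance at most $Cm_1$. This count is at least $k$ with probability $\alpha$, so Chebyshev's inequality gives $|dp-k|\le1+C\sqrt{m_1}$. Since $m_1\le\min(dp,d-dp)$, we get $m_1\le C\bar k$. By Cauchy–Schwarz and (A.16),
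$$|\bar R|\le\Big(\sum_i\mathbb EU_i^2\Big)^{1/2}|\Psi_\alpha\mathbf 1|_\Sigma\le C\sqrt L\beta\rho\,\frac{L\bar k}{\sqrt d}=\frac{C\bar kL^5}{\sqrt{dn}}.\qquad∎$$

*Proof of Corollary 2.2.* Work with the stacked vectors. Replace $\kappa$ by $\bar k$, the vector $\mathbf 1$ by $(\mathbf 1,0)$, and the statistic by $(x,x')\mapsto(x+\mathbf Bx')_{[k]}$. This statistic is positively homogeneous, Lipschitz in maximum norm, and equivariant under shifts along $(\mathbf 1,0)$. Apart from Lemma A.2, these are its only properties used in proving Theorem 2.1. By the chain rule, the correction terms are unchanged.

The new function $F$ is $\mathbb EF_Y\{x+\mathbf B(x'+\zeta)\}$. Here $F_Y$ is the function of Lemma A.2 for the $Y_i$, and $\zeta$ is the Gaussian analogue of the factor sum. Gaussian integration by parts replaces $a$ derivatives in $x'$ by a tensor of polynomials of degree $a$ in $\zeta$.

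On $\|\zeta\|_\infty\le C\sqrt L$, this tensor has $\ell_1$ norm $O(L^{a/2})$. It thus lies in $C$ times the hull of products of vectors from $\mathcal V$. The complementary event contributes $O(1)$ in $\ell_1$ norm. Finally, $\|\nabla F_Y\|_1=|\partial F_Y|$ and $\mathbb E|\partial F_Y|=|\partial F|$. So the three parts of Lemma A.2 pass from $F_Y$ to $F$. ∎

### A.6 Double bootstrap

*Proof of Theorem 2.2.* We may assume $r=r_{n,k}\le c$. The function $\bar R_{n,k}$ is continuous and $O(\delta)$. Hence there are deterministic $u_\pm\in(\epsilon,1-\epsilon)$ with
$$u_\pm+\bar R_{n,k}(1-u_\pm)=1-\alpha\pm C_2r.$$

With probability at least $1-C/n$, the first-level bootstrap array is conditionally regular at both levels $1-u_\pm$. Its third-moment tensor is $\sum_i\tilde\xi_i^{\otimes3}$. At each level, $A\otimes\Psi\mathbf 1\in C\sqrt L\,\mathcal P_3$ by (A.10) and Lemma A.2. So Lemma A.3(c) shows that its dependence correction is $\bar R_{n,k}(1-u_\pm)+O(\delta^2)$.

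Proposition A.2, applied conditionally, gives
$$\mathbb P^*\{\hat F^*_{n,k}(T^*_{n,[k]})<u_\pm\}=1-\alpha\pm C_2r+O(r).$$
For large $C_2$, this implies $u_-\le\hat\beta_{\alpha,k}\le u_+$. Theorem 2.1 gives $\mathbb P(T_{n,[k]}\ge\hat c_{u_\pm,k})=\alpha+O(r)$. Monotonicity of $u\mapsto\hat c_{u,k}$ completes the proof. ∎

## Appendix B. Proofs for the examples

*Proof of Theorem 3.1.* If $\mathbb Ew_1^4=1$, then $w_1=\pm1$. A test function with $\varphi'(\pm1)=\pm1$ and $\varphi''(\pm1)=0$ would then violate the Stein identity. So $\vartheta=(\mathbb Ew_1^4-1)k\log^2(d/k)/n$ is positive, and it tends to zero.

Define $t_0$ by $d\bar\Phi(t_0)=k$. Put $a=t_0\sqrt k$ and $t=t_0+y/a$, with $y$ in a compact set. Then $t^2\sim2\log(d/k)\ge10\log n$, and $d\bar\Phi(t)=k-\sqrt k\{y+o(1)\}$. The binomial central limit theorem gives $\tilde G(y):=G(t)\to\Phi(y)$. Since $f$ is proportional to $\phi\bar\Phi^{k-1}\Phi^{d-k}$,
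$$(\log\tilde G')'(y)=\frac1a\Big[-t+\frac{\phi(t)}{\Phi(t)\bar\Phi(t)}\{(d-1)\bar\Phi(t)-k+1\}\Big]\to-y.$$
Thus $\tilde G'\to\phi$ and $\tilde G''\to\phi'$ locally uniformly.

Given the multipliers, $S_n^*\sim N(0,s^2I)$ with $s^2=n^{-1}\sum_i(w_i-\bar w)^2$. Put $\Upsilon=at(s^{-1}-1)1\{|s-1|\le0.01\}$. Then $\mathbb E\hat F_{n,k}(t)=\mathbb E\tilde G(y+\Upsilon)+O(e^{-cn})$, and
$$\mathbb E\Upsilon=O(at/n)=o(\vartheta),\qquad\mathbb E\Upsilon^2\sim\frac{a^2t^2(\mathbb Ew_1^4-1)}{4n}\sim\vartheta,\qquad\mathbb E\Upsilon^4=O(\vartheta^2).$$
Use Taylor's formula for small $|\Upsilon|$ and the fourth-moment bound elsewhere. Locally uniformly in $y$,
$$\mathbb E\hat F_{n,k}(t)=G(t)-\tfrac12\vartheta y\phi(y)+o(\vartheta).\tag{B.1}$$

To bound the variance, condition on two independent multiplier sequences. The $d$ coordinate pairs of the two bootstrap sums are then i.i.d. bivariate normal. Except with probability $O(e^{-cn})$, their covariance matrix is within $0.01$ of $I_2$ entrywise. The two exceedance indicators of a pair then have covariance at most $e^{-t^2/1.02}$ in modulus. So the two indicator vectors are within total variation distance $2de^{-t^2/1.02}$ of being independent. Averaging over the multipliers gives $\operatorname{Var}\hat F_{n,k}(t)=O(n^{-7/2})$.

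Fix $\eta>0$ and define $t_\pm$ by $G(t_\pm)=1-\alpha+\vartheta\{z\phi(z)/2\pm\eta\}$. By (B.1) and Chebyshev's inequality, $t_-<\hat c_{1-\alpha,k}\le t_+$ except with probability $O(n^{-7/2}\vartheta^{-2})=o(\vartheta)$. The statistic $T_{n,[k]}$ has distribution function $G$, and $\eta$ is arbitrary. The result follows. ∎

*Proof of Proposition 3.1.* Write the unsymmetrized observation as $(g(N_j))_j$, where $N\sim N(0,\mathbf R)$ and $g$ is increasing. We use three facts from the appendix of Song and Feng (2026):

- the gamma density is at least a constant times the smaller of its two tail probabilities;
- $\lambda_{\min}(\Sigma)\ge c$;
- $\Sigma_{jl}$ is a fixed positive multiple of $\sum_{m\ge1}a_m^2\mathbf R_{jl}^m$, with $a_1>0$.

The first fact gives $0\le g'(x)\le C(1+|x|)$. The same bound holds for $\bar g(x)=\int_0^1\mathbb Eg'(sx+\sqrt{1-s^2}N_1)\,ds$.

Let $D_1=\operatorname{diag}(g'(N_j))$ and $D_2=\operatorname{diag}(\bar g(N_j))$. By the Gaussian covariance identity, $\frac12(D_1\mathbf RD_2+D_2\mathbf RD_1)$ is a Stein kernel. It is dominated by $\Gamma_i=\frac12(D_1\mathbf RD_1+D_2\mathbf RD_2)$, and both matrices have sub-exponential entries. For the symmetrized model, add the matrices of the two copies and condition on the difference.

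In both models $0\le\Gamma_{jl}\le C\mathbf R_{jl}\le C'\Sigma_{jl}$, which gives Assumption 2.3. In Design I, every entry of $\Sigma$ is at least a positive constant, so $\kappa_\Sigma\le C$. ∎
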